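# Bayesian Calibration with Noisy Forward Solvers: A Sharp Convergence Threshold and a Noise Correction for Unscented Kalman Inversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unscented Kalman inversion (UKI) calibrates black-box models and reports error bars for the result. For linear models that are evaluated exactly, Cao and Huang proved exponential convergence and 99.7% coverage of the 3-$\sigma$ intervals. We remove the assumption of exact evaluation, which fails for chaotic and stochastic solvers. When each solver call carries an independent Gaussian error, UKI converges in law to a nondegenerate limit if and only if an explicit Lyapunov exponent is negative, and the convergence is then exponential. We quantify the loss of coverage as the noise grows and determine the exact rates at which the covariance collapses beyond the threshold. A slightly stronger condition forces collapse for every measurable forward map. With 5 parameters and 600 observations, solver noise at 17% of the observation noise is enough. Finally, we give a corrected iteration with the same number of solver calls per step. For linear models it recovers the exact posterior and the 99.7% bound at every noise level, even if the solver noise is non-Gaussian and of unknown size.

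**Keywords:** Bayesian calibration; Unscented Kalman inversion; Noisy forward model; Lyapunov exponent; Uncertainty quantification

## 1 Introduction

Calibrating a simulator against measurements is a routine task in aeroelasticity, hemodynamics and climate modeling [1, 2]. Often the simulator is itself noisy. Statistics of a chaotic flow are averages over a finite window and change with the initial state, and the output of a particle model changes with the random seed. Three difficulties follow:

- Runs are expensive, so the noise cannot be removed by repeating each run many times;
- Derivatives are unavailable, and difference quotients amplify the noise;
- The calibration must come with error bars, and noise can be mistaken for information.

We consider the observation model
$$y=\mathcal G(\theta_{ref})+\eta,\qquad \eta\sim\mathcal N(0,\Sigma_\eta),\quad \Sigma_\eta\succ0, \tag{1}$$
with $\mathcal G:\mathbb R^{N_\theta}\to\mathbb R^{N_y}$ and a uniform prior. A solver call at $\theta$ returns
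$$\mathcal G(\theta)+\xi,\qquad \xi\sim\mathcal N(0,\Sigma_\xi),\quad \Sigma_\xi\succeq0, \tag{2}$$
where $\xi$ is independent of $\eta$ and of the errors in all other calls. This is the model used for time-averaged chaotic dynamics by Dunbar et al. [2, Section 2.1]. If $\mathcal G(\theta)=G\theta$ and $G$ has full column rank, the posterior is $\mathcal N(m_*,C_*)$ with
$$C_*=(G^T\Sigma_\eta^{-1}G)^{-1},\qquad m_*=C_*G^T\Sigma_\eta^{-1}y .$$

Unscented Kalman inversion [3] approximates the posterior by Gaussians $\mathcal N(m_n,C_n)$, using $2N_\theta+1$ solver calls per iteration. For linear $\mathcal G$ and $\Sigma_\xi=0$, Cao and Huang [1, Theorem 1] proved that $(m_n,C_n)$ converges exponentially fast to $(m_*,C_*)$. They also proved that each limiting 3-$\sigma$ interval contains the reference parameter with probability at least 99.7%. Huang and Huang [4] treat rank-deficient $G$, and Huang, Huang, Reich and Stuart [5, Theorem 1] allow a Gaussian prior and a general step size. Che, Huang, Mao and Wang [6] obtain exact rates for finite ensembles with low-rank covariance. For nonlinear maps, convergence of ensemble Kalman inversion as an optimizer is studied in [7, 8]. All of these theorems assume exact forward evaluations.

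The closest work on noisy evaluations is [2]. It shows, by experiments and by a formal multiscale analysis of the mean-field limit, that ensemble Kalman methods average out rapid fluctuations of the forward map. UKI has only $2N_\theta+1$ points, so that analysis does not apply to it. In filtering, random covariance recursions driven by ensemble sampling error have a stability theory [9, 10], and inflation is the usual remedy for that error [11]. The effect studied here comes from the solver and is present although the quadrature is deterministic. To our knowledge, its threshold has not been identified before.

Our contributions are the following:

- We extend the theorem of [1] to every $\Sigma_\xi$, with a necessary and sufficient condition for convergence, exact collapse rates, and a corrected error bound (Theorem 1).
- We show that nearly the same threshold governs covariance collapse for nonlinear forward maps (Theorem 2).
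- We give a noise-corrected UKI that recovers the limit $(m_*,C_*)$ and the 99.7% bound at every noise level (Theorem 3).

The convergence condition has the form of Nelson's stationarity criterion for GARCH processes [12], and the exponents follow Newman's formula for rotation-invariant matrix products [13]. Our main device is a realization of the noisy iteration as an affine recursion in a space of growing dimension. Contraction on average, in the sense of [14], can then be applied to it.

Section 2 describes the two algorithms and states the theorems. Section 3 evaluates them for problem sizes taken from the literature, and Section 4 concludes. The proofs are in the appendices.

## 2 Bayesian Calibration with a Noisy Solver

### 2.1 Unscented Kalman Inversion

Fix a step size $h\in(0,1)$, a spread $c>0$, and a deterministic initial pair $m_0$, $C_0\succ0$. The values used in [1, 4] are $h=1/2$ and $c^2=\min\{N_\theta,4\}$.

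In the prediction step, set $\widehat C=C_n/(1-h)$ and factor $\widehat C=LL^T$. Here $L$ is the Cholesky factor or any other square factor that depends measurably on $\widehat C$. The sigma points are $\theta^0=m_n$ and $\theta^{\pm j}=m_n\pm c[L]_j$ for $1\le j\le N_\theta$, where $[L]_j$ is the $j$th column. The solver returns $\widehat y^{\,j}=\mathcal G(\theta^j)+\xi^j$. We collect the first and second differences in two $N_y\times N_\theta$ matrices,
$$[D]_j=\frac{\widehat y^{\,j}-\widehat y^{\,-j}}{2c},\qquad [S]_j=\frac{\widehat y^{\,j}+\widehat y^{\,-j}-2\widehat y^{\,0}}{2c}. \tag{3}$$
Since $\widehat y^{\,\pm j}-\widehat y^{\,0}=c([S]_j\pm[D]_j)$, the unscented covariances are
$$
\begin{aligned}
\widehat C^{\theta p}&=\frac1{2c^2}\sum_{j\ne0}(\theta^j-\theta^0)(\widehat y^{\,j}-\widehat y^{\,0})^T=LD^T,\\
\widehat C^{pp}&=\frac1{2c^2}\sum_{j\ne0}(\widehat y^{\,j}-\widehat y^{\,0})(\widehat y^{\,j}-\widehat y^{\,0})^T+\frac{\Sigma_\eta}{h}=DD^T+SS^T+\frac{\Sigma_\eta}{h}.
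\end{aligned}
$$
The analysis step is
$$m_{n+1}=m_n+\widehat C^{\theta p}(\widehat C^{pp})^{-1}(y-\widehat y^{\,0}),\qquad C_{n+1}=\widehat C-\widehat C^{\theta p}(\widehat C^{pp})^{-1}(\widehat C^{\theta p})^T. \tag{4}$$

We measure the solver noise by
$$\Lambda=\frac{1-h}{2c^2}\,\Sigma_\eta^{-1/2}\Sigma_\xi\Sigma_\eta^{-1/2},\qquad \tau=\operatorname{tr}\Lambda,\qquad \mu=\|\Lambda\|,\qquad \rho_-=1+h\big(\tau-1-(2N_\theta+1)\mu\big).$$
When the noise is spread over many observations, $\mu$ is much smaller than $\tau$.

**Definition 1.** Let $D_\xi,S_\xi$ be the matrices (3) computed from pure noise, $\widehat y^{\,j}=\xi^j$. Put
$$A=(1-h)\Big(I+D_\xi^T\big(h^{-1}\Sigma_\eta+S_\xi S_\xi^T\big)^{-1}D_\xi\Big),$$
and let $A_k$ be its leading $k\times k$ block. The *noise exponents* $\lambda_1,\dots,\lambda_{N_\theta}$ are defined by
$$\lambda_1+\dots+\lambda_k=\mathbb E\log\det A_k .$$

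The exponents depend neither on $\mathcal G$ nor on $y$. They are nonincreasing in $k$ (Appendix B.1).

### 2.2 Noise-Corrected Unscented Kalman Inversion

The matrix $DL^{-1}$ is a noisy Jacobian, and the precision update is quadratic in it. Solver noise therefore adds a spurious precision proportional to $C_n^{-1}$. This draws the sigma points together, which makes the next Jacobian noisier still. The feedback can be cancelled exactly in expectation. Take $h=1/2$ and put
$$\chi=\frac{\operatorname{tr}(\Sigma_\eta^{-1}\Sigma_\xi)}{2c^2}.$$

**Algorithm 1 (Noise-corrected UKI).**

1. *Prediction step.* Set $\widehat C=(2+\chi_n)C_n$.
2. *Sigma points.* Compute $L$, $D$ and $S$ as in Subsection 2.1.
3. *Analysis step.* Apply (4) with $\widehat C^{\theta p}=LD^T$ and $\widehat C^{pp}=DD^T+2\Sigma_\eta$.
4. *Output after $2n$ iterations.* Return
$$\overline C_n=\Big(\frac1n\sum_{k=n+1}^{2n}C_k^{-1}\Big)^{-1},\qquad \overline m_n=\overline C_n\,\frac1n\sum_{k=n+1}^{2n}C_k^{-1}m_k .$$

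If $\chi$ is known, take $\chi_n\equiv\chi$. Otherwise take $\chi_0=0$ and
$$\chi_n=\frac1{3N_\theta n}\sum_{k=1}^n\operatorname{tr}\big(S_k^T\Sigma_\eta^{-1}S_k\big), \tag{5}$$
where $S_k$ is the matrix $S$ of iteration $k$. This requires no additional solver calls.

Step 1 plays the role of the attenuation correction in measurement-error models [15]. Step 3 is the update of the first-order divided-difference filter [16], and Step 4 is iterate averaging [17] in the natural parameters.

### 2.3 Theoretical Analysis

Write $\Psi(t)=\mathbb P(|\mathcal N(0,1)|\le t)$, so that $\Psi(3)>99.73\%$. Let $\sigma_k(\cdot)$ be the $k$th largest eigenvalue, and let $\log^+=\max\{\log,0\}$.

**Theorem 1 (Linear Analysis with Solver Noise).** *Let $\mathcal G(\theta)=G\theta$, where $G$ has full column rank. Run the UKI of Subsection 2.1 with any $\Sigma_\xi\succeq0$.*

*(i) Fix $y$. The pair $(m_n,C_n)$ converges in law to a pair $(m_\infty,C_\infty)$ with $C_\infty\succ0$ almost surely if and only if $\lambda_1<0$. In that case the limit law does not depend on $(m_0,C_0)$, and the convergence is exponentially fast in the bounded-Lipschitz distance. Moreover,*
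$$\tau\le1\ \Longrightarrow\ \lambda_1<0\ \Longrightarrow\ \tau<1+(2N_\theta+1)\mu. \tag{6}$$

*(ii) For every $y$ and $k$, almost surely,*
$$\lim_{n\to\infty}\frac1n\log^+\sigma_k(C_n^{-1})=\max\{\lambda_k,0\}. \tag{7}$$
*Under (1), the following holds for Lebesgue-almost every $\theta_{ref}$. If $\lambda_1>0$, then $|C_n^{-1/2}(\theta_{ref}-m_n)|\to\infty$ almost surely. If $\lambda_{N_\theta}>0$, then for every $i$,*
$$\frac{|\theta_{ref(i)}-m_{n(i)}|}{\sqrt{C_{n(i,i)}}}\longrightarrow\infty\quad\text{almost surely.} \tag{8}$$

*(iii) Suppose that $\tau\le\bar\tau<1$ and that $y$ follows (1). Put*
$$\kappa^2=\frac1{1-\tau}\Big(1+\frac{h\tau}{2-h+h\tau}\Big).$$
*There is a constant $K$, depending only on $N_\theta,h,c,\bar\tau$, such that for all $i$ and $t>0$,*
$$\mathbb E\big\|C_*^{1/2}C_\infty^{-1}C_*^{1/2}-(1-\tau)^{-1}I\big\|\le K\sqrt\mu, \tag{9}$$
$$\Big|\,\mathbb P\Big(|\theta_{ref(i)}-m_{\infty(i)}|\le t\sqrt{C_{\infty(i,i)}}\Big)-\Psi(t/\kappa)\Big|\le K(1+t)\sqrt\mu . \tag{10}$$

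*Proof.* See Appendix B. ∎

When $\Sigma_\xi=0$, the iteration is deterministic with fixed point $(m_*,C_*)$, and $\tau=\mu=0$, $\kappa=1$. Parts (i) and (iii) then give the two assertions of [1, Theorem 1]. In general, (10) says that the multiplier 3 must be replaced by $3\kappa$. Part (i) also applies to the prior-augmented system of [5], with $\Sigma_\xi$ padded by zeros, and so extends [5, Theorem 1].

**Theorem 2 (Nonlinear Analysis).** *Let $\mathcal G$ be Borel measurable, and run the UKI of Subsection 2.1.*

*(i) If $\tau>1+(2N_\theta+1)\mu$, then $\rho_->1$ and $\mathbb E\,C_n\preceq\rho_-^{-n}C_0$ for all $y$ and $n$. Under (1), the divergence (8) holds for Lebesgue-almost every $\theta_{ref}$.*

*(ii) If $\tau<1$ and $\mathcal G$ is uniformly continuous, then $\mathbb P(C_n\to0)=0$ for every $y$.*

*Proof.* See Appendix C. ∎

**Theorem 3 (Noise Correction).** *Let $\mathcal G(\theta)=G\theta$, where $G$ has full column rank. Let the solver errors be independent and identically distributed, independent of $\eta$, with mean zero, covariance $\Sigma_\xi$ and finite fourth moments. They need not be Gaussian. Run Algorithm 1.*

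*(i) If $\chi_n\equiv\chi$, then for every $y$ the noise-free formulas hold in expectation:*
$$\mathbb E\,C_n^{-1}=(1-2^{-n})C_*^{-1}+2^{-n}C_0^{-1},\qquad \mathbb E\big[C_n^{-1}(m_n-m_*)\big]=2^{-n}C_0^{-1}(m_0-m_*).$$
*If the errors are also Gaussian, then for every $\Sigma_\xi$ the law of $(m_n,C_n)$ converges exponentially fast, as in Theorem 1(i).*

*(ii) With $\chi_n\equiv\chi$ or with (5), there is $\alpha>0$ such that for every $y$, almost surely,*
$$|\overline m_n-m_*|+\|\overline C_n-C_*\|=o(n^{-\alpha}).$$
*For Gaussian errors every $\alpha<1/2$ is admissible. For $\Sigma_\xi=0$ the error is $O(2^{-n})$.*

*(iii) With either choice of $\chi_n$, under (1), for every $\theta_{ref}$ and $i$,*
$$\lim_{n\to\infty}\mathbb P\Big(|\theta_{ref(i)}-\overline m_{n(i)}|\le3\sqrt{\overline C_{n(i,i)}}\Big)=\Psi(3)>99.7\%.$$

*Proof.* See Appendix D. ∎

## 3 Examples

The numbers in this section are evaluations of the formulas above; no simulations were run. We take $h=1/2$, $c^2=\min\{N_\theta,4\}$ and $\Sigma_\xi=\varepsilon^2\Sigma_\eta$. Then $\tau=\varepsilon^2N_y/(4c^2)$ and $\mu=\tau/N_y$.

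### 3.1 Noise Thresholds

UKI converges for every full-rank linear model if $\varepsilon^2N_y\le4c^2$. Its covariance collapses for every model if $\varepsilon^2(N_y-2N_\theta-1)>4c^2$. Adding observations therefore lowers the tolerable noise. The table borrows only the dimensions of the cited problems and makes no claim about the noise in the solvers used there.

| Dimensions from | $N_\theta$ | $N_y$ | Linear models converge | All models collapse |
|---|---|---|---|---|
| Piston [1] | 2 | 100 | $\varepsilon\le0.282$ | $\varepsilon\ge0.291$ |
| Piston [1] | 3 | 100 | $\varepsilon\le0.346$ | $\varepsilon\ge0.360$ |
| Wing [1] | 5 | 600 | $\varepsilon\le0.163$ | $\varepsilon\ge0.165$ |
| Climate model [2] | 2 | 96 | $\varepsilon\le0.288$ | $\varepsilon\ge0.297$ |

Suppose the data and the solver output are time averages over equal windows, with no other source of error. Then $\varepsilon=1$, and in the last row Theorem 2 gives $\mathbb E\,C_n\preceq6^{-n}C_0$.

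### 3.2 Coverage Below the Threshold

Here $\kappa^2=(3+2\tau)/\big((1-\tau)(3+\tau)\big)$, and the error in (10) is $O(N_y^{-1/2})$. The limits as $N_y\to\infty$ at fixed $\tau$ are:

| $\tau$ | 0 | 0.25 | 0.5 | 0.75 | 0.9 |
|---|---|---|---|---|---|
| Coverage of the 3-$\sigma$ interval | 99.7% | 98.8% | 95.3% | 82.9% | 60.8% |
| Multiplier $3\kappa$ that restores it | 3 | 3.59 | 4.54 | 6.57 | 10.52 |

## 4 Conclusion

Exponential convergence of UKI for linear models survives Gaussian solver noise exactly when $\lambda_1<0$. With the standard hyperparameters and noise spread over many observations, this condition is essentially $\operatorname{tr}(\Sigma_\eta^{-1}\Sigma_\xi)<4\min\{N_\theta,4\}$. The trace can be estimated from repeated runs at one parameter value. Algorithm 1 removes the restriction. Several questions remain open:

- Our convergence results concern linear maps. For nonlinear maps we locate only the onset of total collapse. Algorithm 1 widens the stencil as the noise grows, and the resulting nonlinear bias needs its own analysis.
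- We have not determined the dependence of $K$ on $N_\theta$, or the coverage in the narrow range where $\tau\ge1$ and $\lambda_1\le0$.
- Discretization errors of embedded boundary solvers are correlated between nearby parameters. They fall outside (2) once the sigma points are closer than the correlation length.

## Appendix A Preliminaries

Write $d=N_\theta$ and $P_n=C_n^{-1}$. We whiten the observations, so that $\Sigma_\eta=I$. Let $\mathcal F_n$ be generated by $y$, the initial state and the noise of the first $n$ iterations. We use three classical results.

- **Anderson's inequality** [18]. If $z$ is a centered Gaussian vector and $\mathcal K$ is closed, convex and symmetric, then $\mathbb P(z+x\in\mathcal K)\le\mathbb P(z\in\mathcal K)$ for all $x$.
- **The Carbery–Wright inequality** [19]. If $\phi\ne0$ is a polynomial of degree at most $d$ in independent standard Gaussians, then $\mathbb P\big(|\phi|\le\epsilon(\mathbb E\phi^2)^{1/2}\big)\le K_0d\,\epsilon^{1/d}$, where $K_0$ is an absolute constant.
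- **The von Bahr–Esseen inequality** [20]. For real martingale differences $M_k$ and $1\le s\le2$, we have $\mathbb E|\sum_kM_k|^s\le2\sum_k\mathbb E|M_k|^s$.

### A.1 Information Form

Write $\widehat C=C_n/\beta$. For UKI, $\beta=1-h$ and we set $Q=(I+hSS^T)^{-1}$. For Algorithm 1, $\beta=1/(2+\chi_n)$ and we set $Q=I$. With $J=DL^{-1}$ we have $\widehat C^{\theta p}=\widehat CJ^T$ and $\widehat C^{pp}=J\widehat CJ^T+(hQ)^{-1}$. The Woodbury identity turns (4) into
$$P_{n+1}=\beta P_n+hJ^TQJ,\qquad P_{n+1}(m_{n+1}-m_n)=hJ^TQ(y-\widehat y^{\,0}). \tag{A1}$$

The matrix $F=\beta^{-1/2}L^{-1}$ satisfies $F^TF=P_n$. Split $\sqrt\beta D=\Delta+Z$, where $\Delta$ contains the differences of $\mathcal G$ and $Z$ those of the noise. Then $J=(\Delta+Z)F$, and $\Delta$ is $\mathcal F_n$-measurable.

For Gaussian noise, $\xi^j-\xi^{-j}$ is independent of $\xi^j+\xi^{-j}$. Hence, given $\mathcal F_n$, the columns of $Z$ are independent $\mathcal N(0,\beta\Sigma_\xi/(2c^2))$ vectors, and $Z$ is independent of $(S,Q,\xi^0)$. For UKI this column covariance is $\Lambda$.

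For linear $\mathcal G$, the substitution $\theta\mapsto C_*^{-1/2}\theta$ maps square factors to square factors, so we may assume $G^TG=I$. It changes the eigenvalues in (7) only by bounded factors. Put $e_n=m_n-m_*$, $q_n=P_ne_n$ and $r=y-Gm_*$, so that $G^Tr=0$. Now $S$ consists of noise alone, and (A1) gives
$$J=G+ZF,\qquad q_{n+1}=\beta q_n+hJ^TQ\,(ZFe_n+r-\xi^0). \tag{A2}$$
For UKI, the matrix of Definition 1 is $A=\beta I+hZ^TQZ$. We write $a=A_1$ for its first diagonal entry.

### A.2 An Affine Recursion

Let $\mathcal G$ be linear. Let $F$ be any matrix, not necessarily square, with $F^TF=P_n$, and suppose $J=G+WF$. Define
$$T=\begin{bmatrix}\sqrt\beta\, I\\ \sqrt h\,Q^{1/2}W\end{bmatrix},\qquad B=\begin{bmatrix}0\\ \sqrt h\,Q^{1/2}G\end{bmatrix},\qquad b=\begin{bmatrix}0\\ \sqrt h\,Q^{1/2}(r-\xi^0)\end{bmatrix},\qquad F_+=TF+B .$$
By (A1) and (A2), $F_+^TF_+=P_{n+1}$ and $F_+^T(TFe_n+b)=q_{n+1}$. Therefore
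$$F_+e_{n+1}=\Pi\,(TFe_n+b), \tag{A3}$$
where $\Pi=F_+P_{n+1}^{-1}F_+^T$ is an orthogonal projection of rank $d$.

For Gaussian noise and constant $\beta$, we iterate this construction without returning to square factors. Let $W_{n+1}$ have $d+nN_y$ independent columns, each distributed as a column of $Z$. Let $(Q_{n+1},\xi^0_{n+1})$ be a copy of $(Q,\xi^0)$. These two objects are independent of each other and of the past. Starting from $F_0=P_0^{1/2}$ and $w_0=F_0e_0$, set
$$F_{n+1}=T_{n+1}F_n+B_{n+1},\qquad w_{n+1}=\Pi_{n+1}(T_{n+1}w_n+b_{n+1}). \tag{A4}$$

**Lemma 1.** *The sequence $P_n=F_n^TF_n$, $e_n=P_n^{-1}F_n^Tw_n$ is a Markov chain with the same law as the iteration (A1), whichever square factor that iteration uses. If $X$ is $\mathcal F_n$-measurable with $k\le d$ columns, then given $\mathcal F_n$,*
$$\det\big((T_{n+1}X)^TT_{n+1}X\big)\ \overset{\rm law}{=}\ \det(X^TX)\,\det A_k . \tag{A5}$$

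*Proof.* If $U$ is $\mathcal F_n$-measurable with $k\le d$ orthonormal columns, then $W_{n+1}U$ has the conditional law of the first $k$ columns of $Z$. For any square factor $F$ of $P_n$ we have $F_n=UF$ with such a $U$. So $W_{n+1}F_n$ has the conditional law of $ZF$, and the first claim follows from the one-step identities above. For (A5), write $X=UM$ with $M$ square, and note that $(TU)^TTU=\beta I+h(WU)^TQ(WU)$. ∎

### A.3 Two Lemmas for General Forward Maps

**Lemma 2.** *For UKI with Borel $\mathcal G$, let $Y=\Delta+Z$. If $\rho_->0$, then*
$$\mathbb E\big[(\beta I+hY^TQY)^{-1}\,\big|\,\mathcal F_n\big]\preceq\rho_-^{-1}I .$$

*Proof.* Put $M=\beta I+hY^TQY$. Complete a unit vector $u$ to an orthogonal matrix $[u,U]$. Let $\Pi_0$ project onto the orthogonal complement of the columns of $S$ and $YU$. Its corank is at most $2d-1$. Also $Q\succeq\Pi_0$, because $Q$ is the identity on the orthogonal complement of the range of $S$. Hence
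$$\frac1{u^TM^{-1}u}=\min_{u^Tx=1}x^TMx\ge\beta+h|\Pi_0(\Delta u+Zu)|^2 .$$

Condition on $\mathcal F_n$, $S$ and $ZU$. This fixes $\Pi_0$, while $Zu\sim\mathcal N(0,\Lambda)$. By Anderson's inequality, the conditional mean of $u^TM^{-1}u$ is at most $\mathbb E\,\zeta^{-1}$, where $\zeta=\beta+h\sum_j\mu_jg_j^2$. Here the $g_j$ are independent standard Gaussians and the $\mu_j$ are the eigenvalues of $\Pi_0\Lambda\Pi_0$. They satisfy $\mu_j\le\mu$ and $\sum_j\mu_j\ge\tau-(2d-1)\mu$.

Gaussian integration by parts gives $\mathbb E[g_j^2/\zeta]=\mathbb E[1/\zeta-2h\mu_jg_j^2/\zeta^2]$. Consequently
$$1=\beta\,\mathbb E\frac1\zeta+h\sum_j\mu_j\mathbb E\frac{g_j^2}{\zeta}\ge\Big(\beta+h\sum_j\mu_j-2h\mu\Big)\mathbb E\frac1\zeta\ge\rho_-\,\mathbb E\frac1\zeta .\qquad\blacksquare$$

The next lemma uses the relation between the volume of a confidence set and its coverage, which goes back to Pratt [21].

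**Lemma 3.** *Let unit vectors $v_n$ and numbers $\delta_n>0$ be measurable functions of $y$ and the solver noise. Suppose that $\sum_n\delta_n<\infty$ almost surely for each $y$. Then under (1), for Lebesgue-almost every $\theta_{ref}$, we have $|v_n^T(\theta_{ref}-m_n)|/\delta_n\to\infty$ almost surely.*

*Proof.* Fix $y$ and a noise realization with $\sum_n\delta_n<\infty$. For $t,R\in\mathbb N$, the set $\{|\theta|\le R:|v_n^T(\theta-m_n)|\le t\delta_n\}$ has volume at most $2t\delta_n(2R)^{d-1}$. By the Borel–Cantelli lemma, $|v_n^T(\theta-m_n)|/\delta_n\to\infty$ for almost every $\theta$. By Fubini's theorem, for almost every $\theta$ this holds for Lebesgue-almost every $y$ and almost every noise realization. The law of $y$ under (1) is absolutely continuous, so the claim follows. ∎

## Appendix B Proof of Theorem 1

### B.1 The Exponents

The ratio $\det A_k/\det A_{k-1}$ is the minimum of $x^TAx$ over vectors supported in $\{1,\dots,k\}$ with $x_k=1$. For $k\ge2$, imposing $x_1=0$ can only increase the minimum. The columns of $Z$ are exchangeable given $Q$, so $\lambda_k\le\lambda_{k-1}$.

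If $\Sigma_\xi=0$, then $\lambda_1=\log\beta<0$. Otherwise $a$ is not constant, and Jensen's inequality with $Q\preceq I$ gives $\lambda_1<\log\mathbb Ea\le\log(\beta+h\tau)$. This proves the first implication in (6).

If $\rho_-\ge1$, then Lemma 2 with $\mathcal G=0$ and Jensen's inequality give
$$\lambda_1\ge\lambda_d=-\mathbb E\log(A^{-1})_{dd}\ge\log\rho_-\ge0 .$$
This proves the second implication.

### B.2 Convergence when $\lambda_1<0$

Fix $y$ and use (A4). Call a sequence of random vectors or matrices $X_n$ *tame* if $\sup_n\mathbb E\|X_n\|^s<\infty$ for some $s>0$. Call it *decaying* if $\mathbb E\|X_n\|^s\le K\vartheta^n$ for some $s>0$, $K<\infty$ and $\vartheta<1$.

Both properties persist when $s$ decreases, and both are preserved by sums. By the Cauchy–Schwarz inequality, a product of tame sequences is tame. Likewise, the product of a tame and a decaying sequence is decaying.

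The variable $a\ge\beta$ has all moments, and $\mathbb E\log a<0$. Hence $\mathbb Ea^{s/2}<1$ for all small $s\in(0,1]$. Suppose that $x_n$ is adapted, that $|x_0|$ has a finite positive moment, and that $|x_{n+1}|\le|T_{n+1}x_n|+R_{n+1}$ with $R_{n+1}\ge0$. By (A5) with $k=1$,
$$\mathbb E|x_{n+1}|^s\le\mathbb Ea^{s/2}\;\mathbb E|x_n|^s+\mathbb ER_{n+1}^s . \tag{B1}$$
Thus $x_n$ is tame if $R_n$ is tame, and decaying if $R_n$ is decaying.

In this subsection we allow a random initial state, independent of the noise, for which $e_0$, $P_0$ and $P_0^{-1}$ have a finite positive moment.

*Step 1: moment bounds.* By (B1), $w_n$ and the columns of $F_n$ are tame. Hence so is $P_n$.

To bound $P_n^{-1}$, let $\phi=\det(G^TJ)=\det(I+G^TW_{n+1}F_n)$. Given $\mathcal F_n$, this is a polynomial of degree at most $d$ in Gaussian variables. Each column of $W_{n+1}$ enters through a rank-one term, so $\phi$ is affine in each column. The columns are independent and centered, and therefore $\mathbb E[\phi|\mathcal F_n]=1$. The Carbery–Wright inequality gives $\mathbb P(|\phi|\le\epsilon)\le K_0d\epsilon^{1/d}$ uniformly in $n$, so $1/\phi$ is tame.

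Since $GG^T\preceq I$, we have $P_{n+1}\succeq h\|Q^{-1}\|^{-1}J^TGG^TJ$. It follows that
$$\|P_{n+1}^{-1}\|\le\frac{\|P_{n+1}\|^{d-1}}{\det P_{n+1}}\le\frac{\|P_{n+1}\|^{d-1}\|Q^{-1}\|^d}{h^d\phi^2}.$$
The variable $\|Q^{-1}\|$ has all moments, so $P_n^{-1}$ is tame.

*Step 2: coupling.* Drive a second copy of (A4), marked by primes, with the same noise. Then
$$F_{n+1}-F'_{n+1}=T_{n+1}(F_n-F_n'),$$
so $F_n-F_n'$ is decaying by (B1). Expanding differences of products and using Step 1, we find that $P_n-P_n'$ is decaying. So are $P_n^{-1}-P_n'^{-1}=P_n^{-1}(P_n'-P_n)P_n'^{-1}$ and $\Pi_n-\Pi_n'$. Next,
$$|w_{n+1}-w'_{n+1}|\le|T_{n+1}(w_n-w_n')|+\|\Pi_{n+1}-\Pi'_{n+1}\|\,|T_{n+1}w_n'+b_{n+1}| .$$
The last term is decaying. By (B1), $w_n-w_n'$ is decaying, and hence so is $e_n-e_n'$.

*Step 3: the limit.* The triple $X_n=(e_n,P_n,P_n^{-1})$ lies in the closed set $\{(e,P,C):P\succeq0,\ PC=I\}$. Let $\pi_n$ be its law. By Step 2, for a small $s\le1$,
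$$d_{BL}(\pi_n,\pi_n')\le2\,\mathbb E\|X_n-X_n'\|^s\le K\vartheta^n .$$
Step 1 allows us to start the second copy from the law $\pi_1$. This gives $d_{BL}(\pi_n,\pi_{n+1})\le K\vartheta^n$. The bounded-Lipschitz metric is complete, so $\pi_n$ converges exponentially fast to a law on the same closed set. In particular $C_\infty\succ0$. The coupling also shows that the limit does not depend on the initial state.

### B.3 Growth Rates and Necessity

Put $\ell_k=\lambda_1+\dots+\lambda_k$, with $\ell_0=0$ and $\det A_0=1$.

*Lower bound.* Let $\mathcal D_n$ be the leading $k\times k$ minor of $P_n$. Write the first $k$ columns of $F_n$ as $UM$, with $U^TU=I$ and $M$ invertible. By (A1),
$$\mathcal D_{n+1}/\mathcal D_n=f(E+W_{n+1}U),\qquad f(X)=\det(\beta I+hX^TQX),$$
where $E$ consists of the first $k$ columns of $G$ multiplied by $M^{-1}$.

We have $f(X)=\beta^k\det\big(I+\tfrac h\beta Q^{1/2}XX^TQ^{1/2}\big)$. By the matrix determinant lemma, as a function of one column of $X$ this is a constant plus a positive semidefinite quadratic form. Condition on $\mathcal F_n$ and $Q$, and apply Anderson's inequality to one column at a time. This shows that, given $\mathcal F_n$, the ratio $\mathcal D_{n+1}/\mathcal D_n$ stochastically dominates $\det A_k$. By induction,
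$$\mathcal D_n/\mathcal D_0\ \text{ stochastically dominates a product of $n$ independent copies of }\det A_k. \tag{B2}$$

In particular $\mathbb E\mathcal D_n^{-s}\le\mathcal D_0^{-s}\big(\mathbb E(\det A_k)^{-s}\big)^n$ for $s>0$. Apply Markov's inequality and the Borel–Cantelli lemma, and let $s\downarrow0$. We obtain $\liminf_n n^{-1}\log\mathcal D_n\ge\ell_k$ almost surely.

*Necessity in (i).* Let $\lambda_1\ge0$. Then $\Sigma_\xi\ne0$, so $\log a$ has positive finite variance. By (B2) with $k=1$ and the central limit theorem, $\liminf_n\mathbb P((P_n)_{11}>R)\ge1/2$ for every $R$. Thus $P_n$ is not tight, which rules out convergence of $C_n$ in law to a positive definite limit. This completes the proof of (i).

*Upper bound.* With $B_0=F_0$, (A4) gives $F_n=\sum_{j=0}^nT_n\cdots T_{j+1}B_j$. The square root of a principal $k\times k$ minor of $P_n$ is the norm of the exterior product of $k$ columns of $F_n$. By multilinearity, it is at most a sum of $(n+1)^k$ volumes. Each volume is spanned by $k$ vectors, each of which is introduced at some time $j$ as a column of $B_j$ and then transported by the maps $T$.

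Fix one such term. Let $V_j$ be the volume spanned at time $j$ by the vectors introduced so far, with $V_j=1$ if there are none. Columns of $B_j$ have length at most one for $j\ge1$, so appending them cannot increase the volume. By (A5),
$$\mathbb E[V_{j+1}^s|\mathcal F_j]\le\gamma_sV_j^s,\qquad \gamma_s=\max_{0\le l\le k}\mathbb E(\det A_l)^{s/2}.$$
For $s\le1$, each principal $k\times k$ minor of $P_n$ therefore has $(s/2)$th moment at most $K(n+1)^k\gamma_s^n$. Apply Markov's inequality and the Borel–Cantelli lemma again, and let $s\downarrow0$. The exponential growth rate of each minor is almost surely at most $\max_{0\le l\le k}\ell_l$.

*Proof of (ii).* The product $\sigma_1(P_n)\cdots\sigma_k(P_n)$ is the top eigenvalue of the $k$th exterior power of $P_n$. It lies between the largest principal $k\times k$ minor and the sum of all of them. The two bounds give, almost surely,
$$\frac1n\sum_{j\le k}\log^+\sigma_j(P_n)=\max_{0\le l\le k}\frac1n\sum_{j\le l}\log\sigma_j(P_n)\longrightarrow\max_{0\le l\le k}\ell_l=\sum_{j\le k}\max\{\lambda_j,0\}.$$
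Taking differences in $k$ proves (7).

Now return to the original coordinates. If $\lambda_1>0$, apply Lemma 3 with $v_n$ a top eigenvector of $P_n$ and $\delta_n=\sigma_1(P_n)^{-1/2}$. If $\lambda_d>0$, apply it with $v_n$ the $i$th coordinate vector and $\delta_n=\sqrt{C_{n(i,i)}}$. In both cases $\delta_n$ decays exponentially by (7), and (ii) follows.

### B.4 The Error Bound

In this subsection $K$ depends only on $d,h,c,\bar\tau$, and $\|\cdot\|_s$ is the $L^s$ norm over both $\eta$ and the solver noise. Put
$$\rho=\beta+h\tau<1,\qquad p=(1-\tau)^{-1},$$
so that $\rho p+h=p$. Note that $\mu\le\tau<1$, $\operatorname{tr}\Sigma_\xi\le K$ and $\|\Sigma_\xi\|\le K\mu$.

Under (1), $m_*-\theta_{ref}=G^T\eta\sim\mathcal N(0,I)$ is independent of $r=(I-GG^T)\eta$. The recursion for $(e_n,P_n)$ involves $y$ only through $r$. By Lemma 1 and part (i), we may compute its limit using $e_0=0$, $P_0=pI$ and the square factor $F_n=P_n^{1/2}$. Put $w_n=F_ne_n$.

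In normalized coordinates, the $i$th component corresponds to a unit vector $v$. The probability in (10) therefore equals $\lim_n\mathbb E\psi(e_n,P_n)$, where
$$\psi(e,P)=\mathbb P\Big(|\mathcal N(0,1)+v^Te|\le t\sqrt{v^TP^{-1}v}\Big).$$

*Step 1: a priori bounds.* Since $Q\preceq I$, we have $\mathbb E[P_{n+1}|\mathcal F_n]\preceq\rho P_n+hI$, so $\mathbb EP_n\preceq pI$. By Fatou's lemma the left side of (9) is at most $K$, and the left side of (10) is at most 1. It therefore suffices to treat $\mu\le\mu_0$, for a small $\mu_0$ depending only on $d,h,c,\bar\tau$.

The precision recursion does not involve $r$. So in (A3), the rank-$d$ projection $\Pi$ and the matrix $Q$ are independent of $r$. Also $\operatorname{Cov}r\preceq I$. Hence
$$\|w_{n+1}\|_2\le\sqrt\rho\,\|w_n\|_2+\sqrt d+\sqrt{\operatorname{tr}\Sigma_\xi},$$
which gives $\sup_n\|w_n\|_2\le K$.

*Step 2: one-step fluctuations.* Let $X=[G,Z]$. Put $g_{n+1}=Z^Tr/|\Lambda^{1/2}r|$, or take an auxiliary standard Gaussian vector if $\Lambda^{1/2}r=0$. The $g_n$ are independent $\mathcal N(0,I_d)$ vectors. Define
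$$\mathcal E=X^TQX-\begin{bmatrix}I&0\\0&\tau I\end{bmatrix},\qquad \varphi=X^TQ(r-\xi^0)-\begin{bmatrix}0\\ \sqrt\tau\,g_{n+1}\end{bmatrix}.$$
We claim that
$$\|\mathcal E\|_2+\|\varphi\|_2\le K\sqrt\mu . \tag{B3}$$

If $u$ is a centered Gaussian vector with covariance at most $K\mu I$, and $u'$ is independent of $u$, then $\|u^Tu'\|_4\le K\sqrt\mu\,\|u'\|_4$. The vector $\xi^0$ and the columns of $G$, $Z$ and $S$ have $L^8$ norm at most $K$. Hence the entries of $G^TZ$, $X^TS$ and $X^T\xi^0$, and the off-diagonal entries of $Z^TZ$, have $L^4$ norm at most $K\sqrt\mu$. The diagonal entries of $Z^TZ$ have mean $\tau$ and variance $2\operatorname{tr}\Lambda^2\le2\mu$.

Next, $I-Q=hS(I+hS^TS)^{-1}S^T$. Thus $|X^T(I-Q)u|\le\|S^TX\|\,|S^Tu|$ for every $u$. Moreover $\|S^T(r-\xi^0)\|_4\le K$, because $r$ is independent of $S$ and has covariance at most $I$. So replacing $Q$ by $I$ changes $\mathcal E$ and $\varphi$ by at most $K\sqrt\mu$ in $L^2$.

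Finally, $G^Tr=0$ and $Z^Tr=|\Lambda^{1/2}r|\,g_{n+1}$. For $\tau>0$,
$$\big\||\Lambda^{1/2}r|-\sqrt\tau\big\|_2\le\sqrt\mu\,\|G^T\eta\|_2+\big(\operatorname{Var}(\eta^T\Lambda\eta)/\tau\big)^{1/2}\le(\sqrt d+\sqrt2)\sqrt\mu ,$$
and for $\tau=0$ the left side vanishes. This proves (B3).

*Step 3: comparison with an autoregression.* Let $M=\begin{bmatrix}I\\F_n\end{bmatrix}$, so that $J=XM$ and $\|M\|^2=1+\|P_n\|$. Equations (A1) and (A2) become
$$
\begin{aligned}
P_{n+1}-pI&=\rho(P_n-pI)+hM^T\mathcal EM,\\
q_{n+1}&=\rho q_n+h\sqrt\tau F_ng_{n+1}+hM^T\Big(\mathcal E\begin{bmatrix}0\\w_n\end{bmatrix}+\varphi\Big).
\end{aligned}
$$
The matrix $\mathcal E$ is independent of $\mathcal F_n$. Hence
$$\|P_{n+1}-pI\|_2\le(\rho+K\sqrt\mu)\|P_n-pI\|_2+K\sqrt\mu .$$
For $\mu_0$ small, this gives $\sup_n\|P_n-pI\|_2\le K\sqrt\mu$. Fatou's lemma yields (9).

Define $\tilde q_0=0$ and $\tilde q_{n+1}=\rho\tilde q_n+h\sqrt{\tau p}\,g_{n+1}$. Since $p\ge1$, we have $\|F_n-\sqrt pI\|\le\|P_n-pI\|$. Therefore
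$$\mathbb E|q_{n+1}-\tilde q_{n+1}|\le\rho\,\mathbb E|q_n-\tilde q_n|+K\|P_n-pI\|_2+\|M\|_2\big(\|\mathcal E\|_2\|w_n\|_2+\|\varphi\|_2\big).$$
It follows that $\sup_n\mathbb E|q_n-\tilde q_n|\le K\sqrt\mu$.

*Step 4: coverage.* The event $\|P_n-pI\|>1/2$ has probability at most $K\sqrt\mu$. Outside it, $\|P_n^{-1}\|\le2$ and $\|P_n^{-1}-p^{-1}I\|\le2\|P_n-pI\|$. The standard Gaussian density is bounded, so outside that event
$$|\psi(e_n,P_n)-\psi(\tilde q_n/p,\,pI)|\le K\Big(|q_n-\tilde q_n|+(t+|\tilde q_n|)\|P_n-pI\|\Big).$$
The right side has expectation at most $K(1+t)\sqrt\mu$.

The vector $\tilde q_n/p$ is a centered Gaussian whose covariance tends to
$$\frac{h^2\tau}{p(1-\rho^2)}I=\frac{h\tau}{1+\rho}I .$$
Since $1+\rho=2-h+h\tau$, we get $\mathbb E\psi(\tilde q_n/p,pI)\to\Psi(t/\kappa)$. This proves (10). ∎

## Appendix C Proof of Theorem 2

By (A1), $P_{n+1}=F^T(\beta I+hY^TQY)F$, where $Y=\Delta+Z$ and $F$ is a square factor of $P_n$.

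(i) Lemma 2 gives $\mathbb E[C_{n+1}|\mathcal F_n]\preceq\rho_-^{-1}F^{-1}F^{-T}=\rho_-^{-1}C_n$. This proves the first claim. It also gives $\sum_n\mathbb E\sqrt{C_{n(i,i)}}<\infty$, so Lemma 3 yields (8).

(ii) Fix $v\ne0$. At step $n$, put $u_n=Fv/|Fv|$ and $\zeta_n=|Zu_n|$. The $\zeta_n$ are independent and identically distributed, with $\mathbb E\zeta_n^2=\tau$. Writing $\Delta_n$ for $\Delta$ at this step, we have
$$\frac{v^TP_{n+1}v}{v^TP_nv}\le\beta+h(\|\Delta_n\|+\zeta_n)^2 .$$
On the event $C_n\to0$, uniform continuity gives $\Delta_n\to0$. By the strong law of large numbers, the Cesàro means of the right side then tend almost surely to $\beta+h\tau<1$. The arithmetic–geometric mean inequality gives $v^TP_nv\to0$, which is incompatible with $C_n\to0$. So that event has probability zero. ∎

## Appendix D Proof of Theorem 3

Fix $y$. Now $Q=I$, $h=1/2$ and $\beta=1/(2+\chi_n)$. Given $\mathcal F_n$, the matrix $Z$ is centered and independent of $\xi^0$, and $\mathbb E[Z^TZ|\mathcal F_n]=\beta\chi I$. None of this requires Gaussian errors. From (A1), (A2) and $G^Tr=0$,
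$$\mathbb E[P_{n+1}|\mathcal F_n]=\rho_nP_n+\tfrac12I,\qquad \mathbb E[q_{n+1}|\mathcal F_n]=\rho_nq_n,\qquad \rho_n=\frac{2+\chi}{2(2+\chi_n)}. \tag{D1}$$

(i) If $\chi_n\equiv\chi$, then $\rho_n=1/2$, and iterating (D1) gives both identities. For Gaussian errors, $a=\beta+\frac12|[Z]_1|^2$ satisfies $\mathbb E\log a\le\log\mathbb Ea=-\log2$. Appendices A.2 and B.2 do not use the relation $\beta=1-h$, and they apply unchanged with $Q=I$. This gives the convergence in law.

(ii) *Step 1: localization.* For linear $\mathcal G$, the matrices $S_k$ depend only on the noise. They are independent and identically distributed, with $\mathbb E|[S_k]_j|^2=3\chi$. For the choice (5), we therefore have $\chi_n\to\chi$ almost surely and $\mathbb E(\chi_n-\chi)^2\le K/n$. Both facts are trivial when $\chi_n\equiv\chi$.

For an integer $n_0$, consider the modified run that uses $\max\{\chi_n,\chi-1/5\}$ in place of $\chi_n$ for $n\ge n_0$. Almost surely the original run coincides with one of these countably many runs, so it suffices to treat one of them. In a modified run, $\rho_n$ is bounded, $\mathbb E(\rho_n-\frac12)^2\le K/n$, and $\rho_n\le5/9$ for $n\ge n_0$.

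*Step 2: moments.* Apply the one-step identities of Appendix A.2 with the square factor $F$ and $W=Z$. For an $\mathcal F_n$-measurable unit vector $u$, the variable $a_u=|Tu|^2=\beta+\frac12|Zu|^2$ has conditional mean $\rho_n$. Its conditional second moment is at most a constant $K_1$. For $n\ge n_0$ and $s\in(1,2]$, Hölder's inequality gives
$$\mathbb E[a_u^s|\mathcal F_n]\le(5/9)^{2-s}K_1^{s-1}.$$
Choose $s>1$ so that the right side is less than one. For Gaussian errors, $\operatorname{Var}(a_u|\mathcal F_n)\le2\rho_n^2$. In that case we may take $K_1=3(5/9)^2<1$ for $n\ge n_0$, and $s=2$.

For every fixed $v$, the one-step identities give
$$\sqrt{v^TP_{n+1}v}\le|TFv|+|v|,\qquad \sqrt{e_{n+1}^TP_{n+1}e_{n+1}}\le|TFe_n|+|r-\xi^0| .$$
By Minkowski's inequality, both sequences are bounded in $L^{2s}$. Since $|q_n|^2\le\|P_n\|\,e_n^TP_ne_n$, the sequence $Y_n=(P_n-I,\,q_n)$ is bounded in $L^s$.

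*Step 3: averaging.* By (D1),
$$Y_{k+1}=\tfrac12Y_k+R_k+M_{k+1},\qquad R_k=(\rho_k-\tfrac12)(P_k,q_k),$$
where the $M_k$ are martingale differences bounded in $L^s$. The exponent conjugate to $s$ is at least 2, and $\rho_k$ is bounded. Hölder's inequality and Step 1 therefore give $\mathbb E\|R_k\|\le Kk^{-(1-1/s)}$.

Let $0<\alpha<1-1/s$, so that $(1-\alpha)s>1$. Then the following hold almost surely:

- $\sum_kk^{\alpha-1}R_k$ converges absolutely;
- $\sum_kk^{\alpha-1}M_k$ converges, by the von Bahr–Esseen inequality and the martingale convergence theorem;
- $n^{\alpha-1}Y_n\to0$, because $\sum_nn^{(\alpha-1)s}\mathbb E\|Y_n\|^s<\infty$.

Summing the recursion and applying Kronecker's lemma, we obtain
$$\frac12\sum_{k<n}Y_k=Y_0-Y_n+\sum_{k<n}(R_k+M_{k+1})=o(n^{1-\alpha}).$$
Hence
$$\Big(\overline C_n^{-1}-I,\ \overline C_n^{-1}(\overline m_n-m_*)\Big)=\frac1n\sum_{k=n+1}^{2n}Y_k=o(n^{-\alpha}),$$
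which gives the stated rate. If $\Sigma_\xi=0$, then $\chi_n=\chi=0$ and $Y_n=2^{-n}Y_0$.

(iii) By (ii), the ratio $(\theta_{ref(i)}-\overline m_{n(i)})/\sqrt{\overline C_{n(i,i)}}$ converges almost surely to $(\theta_{ref(i)}-m_{*(i)})/\sqrt{C_{*(i,i)}}$. Under (1), this limit is a standard Gaussian. ∎
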